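# Limits to Accelerating Parallel Tempering: How Many Centring Points Does QuanTA Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The quantile tempering algorithm (QuanTA) of Tawn and Roberts assists a temperature swap by applying one of $K$ affine maps to each of the two states. This paper determines how much any move of this kind can gain, allowing arbitrary invertible affine maps and arbitrary rules for selecting and accepting them. The target is a $d$-dimensional iid product. Its marginal potential is $C^2$, is strongly convex at infinity, has a polynomially bounded derivative and is not a pure power. Efficiency is the stationary expected squared jumping distance at a fixed inverse temperature, over spacings below a small constant.

The best possible efficiency has order $\min\{1,\ d^{-1}+(d^{-1}\log K)^2\}$. When $\log K=o(\sqrt d)$ its exact asymptotic value is found, and a single tuned affine map attains it. Thus the first gain from extra maps appears when $\log K$ has order $\sqrt d$. Below that threshold, and at a unique non-degenerate global mode, the largest improvement on QuanTA centred at the mode tends at cold temperatures to a factor $5/2$ if the potential has a non-zero third derivative there. The factor is $4$ if the third derivative vanishes and the fourth does not.

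## 1 Introduction

Suppose that a density $\pi$ on $\mathbb R^d$ is sampled by parallel tempering (PT) [8], in which chains targeting different powers $\pi^\beta$ exchange their states. For product targets, neighbouring inverse temperatures must lie within $O(d^{-1/2})$ of each other for exchanges to be accepted at a useful rate [1]. Necessary conditions on the schedule for Gaussian mixtures, in simulated tempering without transformations, are given in [18].

Tawn and Roberts [15] proposed QuanTA, which allocates each state to one of $K$ centring points and rescales it about that point during the swap. They analysed one centring point, placed at the mode of a product target. The spacing remains of order $d^{-1/2}$, but its constant is much better at cold temperatures. The move has since been built into the annealed leap-point sampler [14]. More general swaps use non-equilibrium paths [3] or learned transports [17], and [17] expresses their performance in terms of the accuracy of the transport.

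These results leave open how accurate a transport of QuanTA's type can be. One could use more centring points than modes, give each cluster its own matrix, or change the allocation and acceptance rules. With enough pieces the ideal quantile-preserving map can be approximated, so the $d^{-1/2}$ barrier must eventually give way.

Two main results locate this transition for the product targets of Section 4.1. Theorem 1 shows that $\exp(o(\sqrt d))$ affine maps, however they are chosen and used, are asymptotically no better than one. Theorem 2 gives a bound for every $K$ and a matching construction. Until it reaches a small constant, the feasible spacing has order
$$
\frac1{\sqrt d}+\frac{\log K}{d}.
$$
Theorem 3 then evaluates the constant-factor gain that remains below the threshold at cold temperatures.

The obstruction is an additive statistic which affine maps nearly conserve. Its mean differs by order $\epsilon d$ between levels a distance $\epsilon$ apart, and its fluctuations have order $\sqrt d$. Yet a valid swap using $K$ affine maps can typically shift it by only $O(1+\log K+\epsilon^2d)$.

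Section 2 recalls PT and QuanTA, and Section 3 defines the class of moves. Section 4 states the results, Section 5 gives examples and Section 6 concludes. The proofs are in the Appendix.

## 2 The PT and QuanTA Swap Moves

Let $\pi_\beta\propto\pi^\beta$ be normalised, and let $\beta'=\beta+\epsilon$ with $\epsilon>0$. A swap acts on a pair $(x,y)$ and must preserve $\Pi=\pi_\beta\otimes\pi_{\beta'}$. Standard PT proposes $(y,x)$.

Given centring points $\mu_1,\dots,\mu_K$, QuanTA uses the maps
$$
T_kx=\mu_k+\lambda(x-\mu_k),\qquad \lambda=(\beta/\beta')^{1/2}. \tag{1}
$$
If $x$ is allocated to $\mu_k$ and $y$ to $\mu_j$, the proposal is $(T_j^{-1}y,T_kx)$. It is rejected if either point changes its allocation, and is otherwise subjected to a Metropolis test.

## 3 Piecewise Affine Swap Moves

**Definition 1.** Let $T_1,\dots,T_K$ be invertible affine maps of $\mathbb R^d$. A *$K$-piece swap* is a $\Pi$-invariant transition which, from $(x,y)$, either rejects and stays put, or accepts and moves to $(T_j^{-1}y,T_kx)$ for some $j,k$.

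The probabilities of these outcomes may be any measurable functions of $(x,y)$. The whole move may be designed with full knowledge of the target, and it need not be reversible. Two special cases will be used.

**Randomised allocation.** Take the maps (1) and probability vectors $\alpha(x)$ and $\alpha'(y)$ on $\{1,\dots,K\}$. Set
$$
F(k,x)=\pi_\beta(x)\alpha_k(x),\qquad G(k,x)=\lambda^d\pi_{\beta'}(T_kx)\alpha'_k(T_kx).
$$
Draw $k\sim\alpha(x)$ and $j\sim\alpha'(y)$ independently, and put $z=T_j^{-1}y$. Move to $(z,T_kx)$ with probability
$$
1\wedge\frac{G(k,x)F(j,z)}{F(k,x)G(j,z)}.
$$

**Deterministic swaps.** Let $T:D\to\mathbb R^d$ be injective, and equal to one of $T_1,\dots,T_K$ on each cell of a measurable partition of $D\subset\mathbb R^d$. Write $J(x)$ for the absolute determinant of the piece used at $x$. On $D$ set
$$
F(x)=\pi_\beta(x),\qquad G(x)=J(x)\pi_{\beta'}(Tx).
$$
If $x\in D$ and $y=Tz$ with $z\in D$, move to $(z,Tx)$ with probability $1\wedge G(x)F(z)/\{F(x)G(z)\}$. Otherwise reject. QuanTA has this form, with $J=\lambda^d$ and $D$ the set of points whose allocation survives the rescaling.

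**Proposition 1.** *Both moves are $K$-piece swaps. With integrals including the sum over $k$ in the first case, the stationary acceptance rate $A$ satisfies*
$$
\Big(\int F\wedge G\Big)^2\le A\le\Big(\int\sqrt{FG}\Big)^2. \tag{2}
$$

*Proof.* The pair $((k,x),(j,z))$ has density $F\otimes G$. In the deterministic case, so does $(x,z)$ on the event that a proposal is made. The move is a Metropolis exchange of the two arguments, so it preserves $F\otimes G$ and hence $\Pi$. Its acceptance rate is $\iint(F\otimes G)\wedge(G\otimes F)$, which gives (2). ∎

## 4 Theoretical Limits in High Dimensions

### 4.1 The Setup and Assumptions

As in [1, 15], take $\pi(x)\propto\prod_{i=1}^d f(x_i)$ with $f=e^{-H}$. Fix $\beta>0$, and write $f_\beta=f^\beta/Z_\beta$ for the normalised marginal. A subscript $\beta$ on a moment refers to this density. Define
$$
\sigma^2(a,b)=\operatorname{Var}_\beta\{H(X)-(aX+b)H'(X)\},\qquad
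\sigma_*^2=\min_{a,b\in\mathbb R}\sigma^2(a,b),
$$
and let $(a_*,b_*)$ be a minimiser. The assumptions are:

- **(A1)** $H\in C^2(\mathbb R)$, $\liminf_{|x|\to\infty}H''(x)>0$, and $|H'|$ is bounded by a polynomial.
- **(A2)** $\sigma_*>0$.

Unimodality is not required. Assumption (A2) excludes only targets for which one affine map is already perfect. Indeed, $\sigma_*=0$ means that $H-(ax+b)H'$ is constant. Under (A1) this forces $H$ to be a *pure power*, $H(x)=c+C_\pm|x-x_0|^p$ on the two sides of some $x_0$. Dilation about $x_0$ by $(\beta/\beta')^{1/p}$ then maps $f_\beta$ exactly to $f_{\beta'}$.

Let $A_d(\epsilon,K)$ be the supremum of the stationary acceptance rate over all $K$-piece swaps. Throughout, $\Phi$ is the standard normal distribution function. Positive constants $c,C$ may change between lines, but never depend on $d$, $K$ or $\epsilon$.

For $\epsilon=\ell/\sqrt d$, the limiting acceptance rate of QuanTA centred at a mode $\mu$ is $2\Phi(-\ell\sigma_Q/\sqrt2)$, where
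$$
\sigma_Q^2=\sigma^2(1/2,-\mu/2).
$$
This is Theorem 1 of [15], and it also follows from Lemma 6 below. The bracket under the square root in the arXiv statement of that theorem equals $-\sigma_Q^2$, by Proposition 4 there, so its sign should be reversed.

### 4.2 Scaling Results and Interpretation

**Theorem 1 (Below the threshold, one map is optimal).** *Assume (A1) and (A2). If $\epsilon_d\sqrt d\to\ell\in(0,\infty)$ and $\log K_d=o(\sqrt d)$, then*
$$
\lim_{d\to\infty}A_d(\epsilon_d,K_d)=2\Phi\Big(-\frac{\ell\sigma_*}{\sqrt2}\Big).
$$
*The limit is attained by the deterministic swap with the single map $(Tx)_i=x_i-\epsilon_d(a_*x_i+b_*)/\beta$.*

*Proof.* Section 7.1 constructs the nearly conserved statistic. Section 7.2 deduces the upper bound from it and verifies attainment. ∎

**Theorem 2 (The number of pieces needed).** *Assume (A1) and (A2). There are $\epsilon_0\in(0,1/2]$ and $c,C>0$, depending only on $f$ and $\beta$, such that the following hold for all $d,K\ge1$ and $0<\epsilon\le\epsilon_0$.*

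*(a) Every $K$-piece swap has acceptance rate at most*
$$
2e^{-c\epsilon^2d}+Ke^{-c\epsilon d}.
$$

*(b) There are $K$ centring points and a randomised allocation for which the QuanTA maps (1) give acceptance rate at least*
$$
1-2\big(e^{C\epsilon d}/K\big)^{1/2}.
$$

*(c) For $d\ge2$ and $\eta\in(0,1)$, some deterministic swap with at most $C_\eta e^{C\epsilon d}$ pieces has acceptance rate at least $1-\eta$. Here $C_\eta$ depends only on $f,\beta,\eta$.*

*Proof.* Part (a) is proved in Section 7.2, and parts (b) and (c) in Section 7.3. ∎

Following [1, 15], efficiency is measured by the expected squared jumping distance. With $\epsilon_0$ from Theorem 2, its best value is
$$
\mathrm{ESJD}_d(K)=\sup_{0<\epsilon\le\epsilon_0}\epsilon^2A_d(\epsilon,K).
$$

**Corollary 1.** *Under (A1) and (A2), uniformly in $d$ and $K$,*
$$
\mathrm{ESJD}_d(K)\asymp\min\Big\{1,\ \frac1d+\Big(\frac{\log K}{d}\Big)^2\Big\}.
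$$
*If $\log K_d=o(\sqrt d)$, then*
$$
d\,\mathrm{ESJD}_d(K_d)\to\max_{\ell>0}2\ell^2\Phi(-\ell\sigma_*/\sqrt2)\approx0.663/\sigma_*^2,
$$
*and the maximising $\ell$ gives acceptance rate $0.234$ to three significant figures.*

*Remark 1.* A spacing of order $d^{-1/2+\delta}$, with $0<\delta<1/2$, needs $\exp(\Theta(d^{1/2+\delta}))$ pieces to be accepted at a fixed rate in $(0,1)$. The threshold in Theorem 1 is sharp in order: when $\log K\sim\kappa\sqrt d$ with $\kappa$ large enough relative to $\ell$, Theorem 2(b) gives acceptance tending to one.

*Remark 2.* The upper bounds allow random maps, provided that they are independent of the pair being swapped and the move is invariant given the maps. They therefore cover the two-phase population scheme of [15] in stationarity, with any population size and clustering method.

Theorem 2(b) randomises the allocation, while Theorem 2(c) lets the Jacobian vary. Some such change to QuanTA is generally necessary, as the next result shows. It is proved in Section 7.4.

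**Proposition 2.** *Assume (A1) and $\beta^2\operatorname{Var}_\beta H\ne1/2$. There are $c,\epsilon_1>0$ such that, for all $d$ and $0<\epsilon\le\epsilon_1$, every deterministic swap with $J\equiv\lambda^d$ has acceptance rate at most $e^{-c\epsilon^2d}$. This includes QuanTA with any number of centring points.*

### 4.3 The Remaining Gain at Cold Temperatures

By Corollary 1, the largest limiting factor by which $\exp(o(\sqrt d))$ pieces can improve on QuanTA centred at the mode is $\sigma_Q^2/\sigma_*^2$. The following result takes $\beta\to\infty$ after this limit in $d$.

**Theorem 3.** *Assume (A1). Suppose that $H$ has a unique global minimum at $\mu$, is $C^4$ near $\mu$, and has $H''(\mu)>0$. Then*
$$
\lim_{\beta\to\infty}\frac{\sigma_Q^2}{\sigma_*^2}=
\begin{cases}
5/2,& H'''(\mu)\ne0,\\
4,& H'''(\mu)=0,\ H''''(\mu)\ne0.
\end{cases}
$$

*Proof.* After rescaling, both variances reduce to Gaussian moments. See Section 7.4. ∎

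## 5 Examples

**Unimodal marginals.** The potentials $x^2/2+x^3/3+x^4/4$ and $x^2/2+x^4$ satisfy (A1), (A2) and the conditions of Theorem 1 of [15]. Their cold-temperature factors are $5/2$ and $4$ respectively.

**Multimodal marginals.** A finite mixture of Gaussians with a common variance and at least two distinct means satisfies (A1) and (A2). Theorems 1 and 2 therefore include targets with exponentially many modes.

**Several copies of one mode.** Suppose that each of the two tempered targets is within total variation distance $\eta$ of a mixture of $M$ invertible affine images of the corresponding product density. Each of the four states before and after a swap can then be given a conditionally independent component label and mapped back to product coordinates. The total failure probability is at most $4\eta$. The upper bounds in Section 7.2 use only the laws of the two pairs and the affine relations between them. They therefore hold for such targets with $KM^2$ in place of $K$ and an additive error $4\eta$.

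## 6 Conclusion and Further Work

For the targets considered, refining the clustering in QuanTA cannot improve on one tuned affine map until $\log K$ reaches order $\sqrt d$. The matching constructions establish sharpness and are not practical algorithms. An efficient move with wider spacings should therefore avoid an explicit list of affine maps. A coordinatewise transformation with two slopes, for example, has $2^d$ pieces and costs only $O(d)$ to apply.

The results concern one swap in stationarity, rather than the mixing time of the whole sampler. The exact limiting acceptance rate throughout the window $\log K\sim\kappa\sqrt d$ is left open, as is the threshold for dependent targets.

## 7 Appendix

### 7.1 A Nearly Conserved Statistic

In Lemmas 1–3, $\nu$ is a non-Gaussian law on $\mathbb R$ with mean zero, variance one and finite absolute third moment $m_3$. Let $X\sim\nu^{\otimes d}$. For a random vector $\xi$, write $W(\xi)$ for the quadratic Wasserstein distance between its law and $\nu^{\otimes d}$. Scalar functions act coordinatewise on vectors, and *isotropic* means centred with identity covariance.

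Let $\mathcal P$ be the group of signed permutation matrices if $\nu$ is symmetric, and the group of permutation matrices otherwise.

The first lemma is a quantitative form of the identifiability principle of independent component analysis [5]. Its proof uses Stein's characterisation of the normal law and the standard contraction argument for a Fourier metric.

**Lemma 1.** *There is $C=C(\nu)$ such that, for every $d$ and every orthogonal matrix $O$,*
$$
\min_{P\in\mathcal P}\|O-P\|_F\le C\,W(OX).
$$

*Proof.* *Step 1: a test function.* Let $\varphi$ be the characteristic function of $\nu$. Since $\nu$ is not Gaussian, $\varphi'(t)+t\varphi(t)\neq0$ for some $t$. Hence one of $g(x)=\sin tx$ and $g(x)=\cos tx$ has $\kappa=\mathbb E[X_1g(X_1)-g'(X_1)]\ne0$. Put
$$
\psi(x)=\{g(x)-\mathbb Eg(X_1)-x\,\mathbb Eg'(X_1)\}/\kappa.
$$
Then $\mathbb E\psi(X_1)=\mathbb E\psi'(X_1)=0$ and $\mathbb EX_1\psi(X_1)=1$. Let $L$ bound $|\psi'|$ and $|\psi''|$.

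*Step 2: a matrix estimate.* Write $w=W(OX)$, and couple $Y\sim\nu^{\otimes d}$ with $X$ so that $\mathbb E|OX-Y|^2=w^2$. Put $w_i^2=\mathbb E((OX)_i-Y_i)^2$ and $\Gamma=\mathbb E[\psi(OX)X^\top]$. Since $\mathbb E[\psi(Y)Y^\top]=I$,
$$
(\Gamma-O)O^\top=\mathbb E[(\psi(OX)-\psi(Y))(OX)^\top]+\mathbb E[\psi(Y)(OX-Y)^\top].
$$
The coordinates of $OX$ are orthonormal in $L^2$. Those of $\psi(Y)$ are orthogonal with norm at most $L$. Applying Bessel's inequality to each term gives
$$
\|\Gamma-O\|_F\le2Lw. \tag{3}
$$

*Step 3: most rows are close to an axis.* Choose $\eta\in(0,1/2]$ with $L(2+m_3)\eta\le1/2$. If $\nu$ is asymmetric, require also that $2\eta$ be smaller than the Wasserstein distance between $X_1$ and $-X_1$. The number
$$
\rho=\sup_{t\ne0}|\varphi(t)-e^{-t^2/2}|/|t|^3
$$
is positive and finite. Choose $t_0>0$ at which the ratio is at least $(1-\eta^2/4)\rho$, and set $\delta=\min(\eta,\eta^2\rho t_0^2/4)$.

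Call row $i$ of $O$ *good* if $w_i\le\delta$. At most $w^2/\delta^2$ rows are not good. Let $a$ be a good row, with index $i$. Comparing products factor by factor gives
$$
\Big|\prod_j\varphi(a_jt_0)-e^{-t_0^2/2}\Big|\le\rho t_0^3\sum_j|a_j|^3\le\rho t_0^3\|a\|_\infty.
$$
The coupling also gives $|\prod_j\varphi(a_jt_0)-\varphi(t_0)|\le t_0w_i$. Together these imply $\|a\|_\infty\ge1-\eta^2/2$.

Let $a_k$ be the entry of largest modulus and $\tau$ its sign. Then $|a-\tau e_k|^2=2(1-|a_k|)\le\eta^2$. If $\tau=-1$, then $\|X_k+Y_i\|_{L^2}\le2\eta$, so $\nu$ must be symmetric.

*Step 4: the error in a good row.* For $j\ne k$, expand $\psi(a\cdot X)$ about $R_j=a\cdot X-a_jX_j$, which is independent of $X_j$. Since $|\mathbb E\psi'(R_j)|\le L(|a_j|+w_i)$ and $|a_j|,w_i\le\eta$,
$$
|\Gamma_{ij}|\le L|a_j|(|a_j|+w_i)+\tfrac12Lm_3a_j^2\le\tfrac12|a_j|.
$$
Therefore
$$
|a-\tau e_k|^2\le2\sum_{j\ne k}a_j^2\le8\sum_j(\Gamma_{ij}-O_{ij})^2.
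$$
Different good rows have different indices $k$, because $|a_k|\ge7/8$ and the columns of $O$ have unit length. Their vectors $\tau e_k$ can thus be completed to the rows of some $P\in\mathcal P$. Each remaining row contributes at most $4$ to $\|O-P\|_F^2$. By (3),
$$
\|O-P\|_F^2\le(32L^2+4/\delta^2)w^2.\qquad\blacksquare
$$

Call $s\in C_c^\infty(\mathbb R)$ *admissible* for the law of $X_1$ if
$$
\mathbb Es'(X_1)=\mathbb E[X_1s'(X_1)]=0, \tag{4}
$$
and if $s$ is symmetric about the centre of symmetry of that law whenever one exists. This notion is preserved by affine changes of the scalar variable. Write $S(x)=\sum_is(x_i)$.

**Lemma 2.** *Let $s$ be admissible and $\zeta$ isotropic. For a vector $v$ and matrix $B$, put $\Delta^2=|v|^2+\|B\|_F^2$. Then*
$$
|\mathbb ES(\zeta+v+B\zeta)-\mathbb ES(\zeta)|\le\|s''\|_\infty\{\Delta^2/2+2\Delta W(\zeta)\}.
$$

*Proof.* Since $\mathbb E|v+B\zeta|^2=\Delta^2$, the Taylor remainder contributes at most $\|s''\|_\infty\Delta^2/2$. Couple $X$ optimally with $\zeta$, and split the first-order term as
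$$
\mathbb E[(s'(\zeta)-s'(X))\cdot(v+B\zeta)]
+\mathbb E[B^\top s'(X)\cdot(\zeta-X)]
+\mathbb E[s'(X)\cdot(v+BX)].
$$
The last term vanishes by (4) and independence. The coordinates of $s'(X)$ are independent and centred, with variance at most $\|s''\|_\infty^2$. Cauchy–Schwarz therefore bounds each of the first two terms by $\|s''\|_\infty\Delta W(\zeta)$. ∎

The essential feature of the next bound is that it is quadratic in the Wasserstein distances, with no factor depending on $d$.

**Lemma 3 (Approximate conservation).** *Let $s$ be admissible. There is $C=C(\nu,s)$ such that, for every invertible affine $T$ and every $\xi$ with a density and finite second moment,*
$$
|\mathbb ES(T\xi)-\mathbb ES(\xi)|\le C\{W(\xi)^2+W(T\xi)^2\}.
$$

*Proof.* Let $w=\max\{W(\xi),W(T\xi)\}$. Write $\xi=v+\Sigma^{1/2}\zeta$ with $\zeta$ isotropic. Every coupling has $\|\mathbb E\zeta X^\top\|_{\rm op}\le1$, so
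$$
\mathbb E|\xi-X|^2\ge|v|^2+\operatorname{tr}\Sigma+d-2\operatorname{tr}\Sigma^{1/2}.
$$
This is Gelbrich's bound [7]. It gives
$$
\mathbb E|\xi-\zeta|^2=|v|^2+\|\Sigma^{1/2}-I\|_F^2\le w^2.
$$
Thus $W(\zeta)\le2w$, and Lemma 2 yields $|\mathbb ES(\xi)-\mathbb ES(\zeta)|\le Cw^2$. The same statements hold for $T\xi$ and its standardisation $\zeta'$.

Both standardisations are isotropic and they are affinely related. Hence $\zeta'=O\zeta$ for an orthogonal $O$, and
$$
W(OX)\le W(\zeta)+W(\zeta')\le4w.
$$
Lemma 1 supplies $P\in\mathcal P$ with $\|O-P\|_F\le Cw$. Now $S(P\zeta)=S(\zeta)$ and $W(P\zeta)=W(\zeta)$. Apply Lemma 2 to $P\zeta$, with $v=0$ and $B=OP^\top-I$. This gives $|\mathbb ES(\zeta')-\mathbb ES(\zeta)|\le Cw^2$. Adding the three estimates completes the proof. ∎

Now return to a target satisfying (A1) and (A2). The density $f_\beta$ is non-Gaussian by (A2), so Lemma 3 applies to it after standardisation. The statistic is chosen by the efficient-score projection used in models with nuisance parameters [4].

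**Lemma 4.** *For each $\eta\in(0,\sigma_*)$, there is an $s$ admissible for $f_\beta$ with $\operatorname{Var}_\beta s=1$ and*
$$
\gamma:=\frac{d}{db}\mathbb E_b s\Big|_{b=\beta}=-\operatorname{Cov}_\beta(s,H)\ge\sigma_*-\eta.
$$

*Proof.* Let $N\subset L^2(f_\beta)$ consist of the functions uncorrelated with both $H'$ and $xH'$. Integration by parts gives, for $s\in C_c^\infty$,
$$
\mathbb E_\beta s'=\beta\operatorname{Cov}_\beta(s,H'),\qquad
\mathbb E_\beta[xs']=\beta\operatorname{Cov}_\beta(s,xH').
$$
Thus (4) is equivalent to $s\in N$. The residual $s_*=H-(a_*x+b_*)H'$ lies in $N$, and $\operatorname{Cov}_\beta(s_*,H)=\operatorname{Var}_\beta s_*=\sigma_*^2$.

Since $N$ is closed with finite codimension, $C_c^\infty\cap N$ is dense in $N$. Approximating $-s_*$ gives $s\in C_c^\infty\cap N$ with
$$
-\operatorname{Cov}_\beta(s,H)/(\operatorname{Var}_\beta s)^{1/2}\ge\sigma_*-\eta.
$$
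If $f_\beta$ is symmetric, average $s$ with its reflection. This preserves membership of $N$ and the covariance with $H$, and does not increase the variance. Finally, normalise $s$. ∎

The next lemma turns conservation in mean into a tail bound, by conditioning as in Marton's argument for concentration [9].

**Lemma 5.** *For admissible $s$ there is $C_1=C_1(f,\beta,s)$ with the following property. For $0<\epsilon\le1/2$, $t>0$, every invertible affine $T$, and every coupling of $U\sim\pi_\beta$ and $V\sim\pi_{\beta'}$,*
$$
\mathbb P\{V=TU,\ S(V)-S(U)\ge t\}\le\exp(\epsilon^2d-t/C_1).
$$

*Proof.* By (A1) there are $m,M,R>0$ such that $H''\ge2m$ outside $[-R,R]$ and $H''\ge m-M$ inside. Take a bounded $C^2$ function $\chi$ with $\chi''=M$ on $[-R,R]$ and $\chi''\ge-m$ everywhere. Then $(H+\chi)''\ge m$.

A measure with a strongly convex potential satisfies a logarithmic Sobolev inequality. This persists under bounded perturbation of the potential, and tensorises with the same constant [2, Chapter 5]. By the Otto–Villani theorem [12] it implies Talagrand's inequality [13]:
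$$
W_2^2(\varrho,\pi_b)\le C\,\mathrm{KL}(\varrho\,\|\,\pi_b) \tag{5}
$$
for all laws $\varrho$, all $d$ and all $b\in[\beta,\beta+1/2]$. Smoothness of $\log Z_b$ gives $\mathrm{KL}(\pi_{\beta'}\|\pi_\beta)\le C\epsilon^2d$. Hence $W_2^2(\pi_{\beta'},\pi_\beta)\le C\epsilon^2d$.

Suppose that the event in the statement has probability $p>0$. Conditionally on it, $U$ and $V$ have densities at most $1/p$ relative to $\pi_\beta$ and $\pi_{\beta'}$ respectively. By (5) and the triangle inequality, both conditional laws have squared Wasserstein distance at most $C\{\log(1/p)+\epsilon^2d\}$ from $\pi_\beta$. Applying Lemma 3 to the conditional law of $U$ gives
$$
t\le C_1\{\log(1/p)+\epsilon^2d\}.\qquad\blacksquare
$$

### 7.2 Proofs of Theorem 1, Theorem 2(a) and Corollary 1

Let $(X,Y)$ and $(X',Y')$ be the states before and after a $K$-piece swap in stationarity. Both pairs have law $\Pi$. On acceptance, $Y'=T_kX$ and $Y=T_jX'$ for some $j,k$.

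**Proof of Theorem 2(a).** Take $s$ from Lemma 4 with $\eta=\sigma_*/2$. For sufficiently small $\epsilon_0$ and all $\epsilon\le\epsilon_0$,
$$
\mathbb ES(Y')-\mathbb ES(X)\ge3t,\qquad t=\gamma\epsilon d/6.
$$
Consequently at least one of the following holds:
$$
S(X)-\mathbb ES(X)\ge t,\qquad \mathbb ES(Y')-S(Y')\ge t,\qquad S(Y')-S(X)\ge t.
$$
By Hoeffding's inequality, each of the first two events has probability at most $e^{-c\epsilon^2d}$. By Lemma 5 and a union bound, the third occurs together with acceptance with probability at most
$$
K\exp\{\epsilon^2d-\gamma\epsilon d/(6C_1)\}.
$$
Taking $\epsilon_0\le\gamma/(12C_1)$ proves (a). ∎

**The upper bound in Theorem 1.** Fix $\eta\in(0,\sigma_*)$ and take $s$ from Lemma 4. Put
$$
D=S(Y)-S(X),\qquad D'=S(Y')-S(X').
$$
These variables have the same law. The central limit theorem for bounded triangular arrays gives $D/\sqrt d\Rightarrow N(\ell\gamma,2)$. Moreover,
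$$
D+D'=\{S(Y')-S(X)\}+\{S(Y)-S(X')\}.
$$
Apply Lemma 5 to the couplings $(X,Y')$ and $(X',Y)$. The probability of acceptance with $D+D'\ge2\eta\sqrt d$ is at most
$$
2K_d\exp(\epsilon_d^2d-\eta\sqrt d/C_1)\to0.
$$
On every other acceptance, $\min(D,D')<\eta\sqrt d$. These bounds are uniform over the swap, so
$$
\limsup_d A_d(\epsilon_d,K_d)\le2\Phi\Big(\frac{\eta-\ell(\sigma_*-\eta)}{\sqrt2}\Big).
$$
Let $\eta\downarrow0$. ∎

Attainment follows by taking $(a,b)=(a_*,b_*)$ in the next lemma, which extends the calculation in [15].

**Lemma 6.** *Assume (A1). Let $\epsilon\sqrt d\to\ell\in(0,\infty)$, let $(a_\epsilon,b_\epsilon)\to(a,b)$, and put $t_\epsilon(x)=x-\epsilon(a_\epsilon x+b_\epsilon)/\beta$. The deterministic swap applying $t_\epsilon$ to every coordinate has limiting acceptance rate $2\Phi(-\ell\sigma(a,b)/\sqrt2)$.*

*Proof.* Write $\sigma=\sigma(a,b)$ and $u(x)=\beta H(x)-\beta'H(t_\epsilon(x))$. The log acceptance ratio is $\sum_i\{u(X_i)-u(Z_i)\}$. Here $Z_i=t_\epsilon^{-1}(Y_i)$ has density $f_\beta e^u/\mathbb E_\beta e^u$.

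The function $u/\epsilon$ converges pointwise to $(ax+b)H'-H$ and is bounded in modulus by a fixed polynomial. For small $\epsilon$, both $f_\beta$ and $f_\beta e^u$ are at most $Ce^{-cx^2}$. Using $|e^u-1|\le|u|(1\vee e^u)$, dominated convergence shows that each summand has mean
$$
-\operatorname{Cov}_\beta(u,e^u)/\mathbb E_\beta e^u=-\epsilon^2(\sigma^2+o(1)).
$$
Likewise its variance is $2\epsilon^2(\sigma^2+o(1))$ and its absolute third moment is $O(\epsilon^3)$. The sum therefore converges in law to $B\sim N(-\ell^2\sigma^2,2\ell^2\sigma^2)$. Finally, $\mathbb E(1\wedge e^B)=2\Phi(-\ell\sigma/\sqrt2)$. ∎

**Proof of Corollary 1.** Spacings $\epsilon\le2\log K/(cd)$ contribute at most $C(\log K/d)^2$. For larger spacings, Theorem 2(a) gives
$$
\epsilon^2A_d(\epsilon,K)\le2\epsilon^2e^{-c\epsilon^2d}+\epsilon^2e^{-c\epsilon d/2}\le C/d.
$$
Also $\mathrm{ESJD}_d(K)\le\epsilon_0^2$. This proves the upper bound.

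Theorem 1 gives a lower bound $c/d$ for large $d$. It extends to all $d$ because standard PT has positive acceptance rate, and it suffices when $K<2^8$. When $K\ge2^8$, take $\epsilon=\min\{\epsilon_0,\log K/(2Cd)\}$ in Theorem 2(b). The acceptance rate is then at least $1-2K^{-1/4}\ge1/2$.

For the exact limit, Theorem 1 gives the lower bound. For the upper bound, take nearly maximising spacings and pass to a subsequence on which $\ell_d=\epsilon_d\sqrt d$ converges in $[0,\infty]$. A zero limit contributes nothing, and a finite positive limit is covered by Theorem 1. If $\ell_d\to\infty$, Theorem 2(a) bounds the scaled efficiency by
$$
\ell_d^2\big(2e^{-c\ell_d^2}+K_de^{-c\ell_d\sqrt d}\big)\to0.
$$
The numerical constants come from the same scalar maximisation as in [1, 15]. ∎

### 7.3 Proofs of Theorem 2(b) and 2(c)

Let $p$ be the density of $\lambda X_1$, where $X_1\sim f_\beta$, and let $q=f_{\beta'}$. The construction first couples $p$ and $q$ by a translation that is usually zero.

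**Lemma 7.** *For $0<\epsilon\le1/2$ there are a law $\varrho$ on $\mathbb R$ and a positive function $r$ such that*
$$
\int r(x,u)\varrho(du)=p(x),\qquad \int r(y-u,u)\varrho(du)=q(y),
$$
$$
\iint\frac{r(x,u)^2}{p(x)}\varrho(du)\,dx\le1+C\epsilon,\qquad
\iint\frac{r(y-u,u)^2}{q(y)}\varrho(du)\,dy\le1+C\epsilon.
$$

*Proof.* Put $g=(1-\epsilon)(p\wedge q)$ and $\theta=1-\int g\in[\epsilon,1)$. By (A1), $p,q\le Ce^{-cx^2}$ and $|\log(p/q)|\le\epsilon M(x)$ for a fixed polynomial $M$. Since $(p-q)_+\le p|\log(p/q)|$, and likewise with $p$ and $q$ exchanged,
$$
0<p-g\le\epsilon(1+M)p,\qquad 0<q-g\le\epsilon(1+M)q.
$$
Let $\kappa(u)=e^{-|u|}/2$ and $\varrho(du)=(1-\theta)\delta_0(du)+\theta\kappa(u)\,du$. Define
$$
r(x,0)=\frac{g(x)}{1-\theta},\qquad
r(x,u)=\frac{(p-g)(x)\,(q-g)(x+u)}{\theta^2\kappa(u)}\quad(u\ne0).
$$
Both marginal identities follow from $\int(p-g)=\int(q-g)=\theta$.

In the first double integral, the atom contributes $(1-\theta)^{-1}\int g^2/p\le1$. Since $1/\kappa(y-x)\le2e^{|x|+|y|}$, the remainder is at most
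$$
\frac2{\theta^3}\int\frac{(p-g)^2}{p}e^{|x|}dx\int(q-g)^2e^{|y|}dy
\le\frac{C\epsilon^4}{\theta^3}\le C\epsilon.
$$
The second double integral is bounded in the same way. ∎

**Proof of Theorem 2(b).** This is a soft-covering argument in the sense of Wyner [16] and Cuff [6]. Let $p_d,q_d,r_d$ be the $d$-fold products of $p,q,r$. Draw $u_1,\dots,u_K$ independently from $\varrho^{\otimes d}$, and set
$$
\hat p(x)=\frac1K\sum_kr_d(x,u_k),\qquad
\hat q(y)=\frac1K\sum_kr_d(y-u_k,u_k).
$$
These are unbiased for $p_d$ and $q_d$. By Cauchy–Schwarz and Lemma 7,
$$
\mathbb E\|\hat p-p_d\|_1\le\Big(\int\frac{\operatorname{Var}\hat p}{p_d}\Big)^{1/2}\le\delta,
\qquad \delta=(e^{C\epsilon d}/K)^{1/2}.
$$
The same bound holds for $\hat q$. Fix a realisation with $\|\hat p-p_d\|_1+\|\hat q-q_d\|_1\le2\delta$.

Take centring points $\mu_k=u_k/(1-\lambda)$, so that $T_kx=\lambda x+u_k$. Use the allocations
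$$
\alpha_k(x)=\frac{r_d(\lambda x,u_k)}{K\hat p(\lambda x)},\qquad
\alpha'_k(y)=\frac{r_d(y-u_k,u_k)}{K\hat q(y)}.
$$
For $\Omega(k,x)=\lambda^dr_d(\lambda x,u_k)/K$, changes of variable give
$$
\|F-\Omega\|_1=\|p_d-\hat p\|_1,\qquad \|G-\Omega\|_1=\|q_d-\hat q\|_1.
$$
Since $F$ and $G$ are probability densities, it follows that
$$
\int F\wedge G\ge1-\delta. \tag{6}
$$
By (2), the acceptance rate is at least $1-2\delta$. ∎

**Proof of Theorem 2(c).** One coordinate will supply the randomness for the allocation. The interval-stretching device is adapted from [10, 11].

Apply the preceding construction to the last $d-1$ coordinates, with $K=\lceil\eta^{-2}e^{C\epsilon d}\rceil$. Round all allocation probabilities down to multiples of $K^{-2}$. Each of $F$ and $G$ loses mass at most $1/K\le\eta$, so (6) gives $\int F\wedge G\ge1-3\eta$ after rounding.

Suppose first that the remaining coordinate is uniform on $[0,1)$ at both temperatures. Starting at zero, lay out consecutive half-open intervals $I_k(x)$ with the rounded lengths $\alpha_k(x)$. Define $I'_k(y)$ similarly from $\alpha'_k(y)$. For $t\in I_k(x)$ with $I'_k(T_kx)\ne\varnothing$, set
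$$
\hat T(t,x)=(L(t),T_kx),
$$
where $L$ is the increasing affine bijection from $I_k(x)$ to $I'_k(T_kx)$.

The image point determines $k$, so $\hat T$ is injective. Each affine piece is specified by $k$ and four grid endpoints, so there are at most $K(K^2+1)^4\le16K^9$ pieces. The Jacobian is $\lambda^{d-1}\alpha'_k(T_kx)/\alpha_k(x)$. Integrating over $t$ shows that the overlap of this deterministic swap, meaning the integral on the left of (2), equals the rounded value of $\int F\wedge G$.

Now approximate $f_\beta$ and $f_{\beta'}$ within $\eta$ in $L^1$ by step densities, each positive on a bounded half-open interval and zero elsewhere. The number $n$ of steps can be chosen independently of $\epsilon\le1/2$. Their distribution functions are piecewise affine bijections from these intervals onto $[0,1)$. In the first coordinate, precede $\hat T$ by the first distribution function and follow it by the inverse of the second.

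The resulting map is injective and has at most $16n^2K^9$ pieces. For the step densities its overlap is unchanged. By injectivity, restoring the true marginals loses at most $2\eta$. The acceptance rate is therefore at least $1-10\eta$. Replacing $\eta$ by $\eta/10$ and enlarging $C$ proves (c). ∎

### 7.4 Proofs of Proposition 2 and Theorem 3

**Proof of Proposition 2.** Keep $p$ and $q$ from Section 7.3. For a density $g$ put
$$
\Lambda_g(t)=(1+t)\log\int g^{1/(1+t)},\qquad h(g)=-\int g\log g.
$$
The map $x\mapsto T(x/\lambda)$ is injective and preserves volume. Apply Hölder's inequality to the right side of (2), with exponents $2/(1+t)$ and $2/(1-t)$. For $|t|\le1/2$ this gives
$$
A\le\exp\big(d\{\Lambda_p(t)+\Lambda_q(-t)\}\big).
$$
Smoothness of $\log Z_b$ implies, uniformly for $\epsilon\le1/2$,
$$
\Lambda_p(t)+\Lambda_q(-t)=t\{h(p)-h(q)\}+O(t^2).
$$
Now $h(p)=h(f_\beta)+\log\lambda$ and $\partial_\beta h(f_\beta)=-\beta\operatorname{Var}_\beta H$. Hence
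$$
h(p)-h(q)=\vartheta\epsilon+O(\epsilon^2),\qquad
\vartheta=\beta\operatorname{Var}_\beta H-\frac1{2\beta}\ne0.
$$
Take $t=-c'\vartheta\epsilon$ with $c'>0$ small and fixed. For sufficiently small $\epsilon$, this gives $\Lambda_p(t)+\Lambda_q(-t)\le-c\epsilon^2$. ∎

**Proof of Theorem 3.** Neither variance changes under an affine change of variable or the addition of a constant to $H$. Assume therefore that $\mu=0$, $H(0)=0$ and $H''(0)=1$. Let $r=3$ in the first case and $r=4$ in the second. Near zero,
$$
H(x)-\tfrac12xH'(x)=\kappa x^r+o(x^r),\qquad \kappa=(1-r/2)H^{(r)}(0)/r!\ne0.
$$
The assumptions give $H(x)\ge cx^2$ everywhere. For $X\sim f_\beta$ and $\beta\ge1$, the density of $\sqrt\beta X$ is thus bounded by $Ce^{-cz^2}$, with constants independent of $\beta$. It converges to the density of $Z\sim N(0,1)$.

At $x=z/\sqrt\beta$, the vector
$$
\big(\beta^{r/2}(H-xH'/2),\ \beta^{1/2}H',\ \beta xH'\big)
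$$
converges to $(\kappa z^r,z,z^2)$ and is bounded by a fixed polynomial in $z$. Its covariance matrix therefore converges. The covariance matrix of $(Z,Z^2)$ is invertible, so the least-squares residual variance converges too. Hence
$$
\frac{\sigma_Q^2}{\sigma_*^2}\to
\frac{\operatorname{Var}Z^r}{\min_{a,b}\operatorname{Var}(Z^r-aZ^2-bZ)}.
$$
For $r=3$ the residual is $Z^3-3Z$, and the ratio is $15/6$. For $r=4$ the residual is $Z^4-6Z^2$, and the ratio is $96/24$. ∎

## References

[1] Y. F. Atchadé, G. O. Roberts and J. S. Rosenthal (2011). Towards optimal scaling of Metropolis-coupled Markov chain Monte Carlo. *Stat. Comput.* 21.

[2] D. Bakry, I. Gentil and M. Ledoux (2014). *Analysis and Geometry of Markov Diffusion Operators.* Springer.

[3] A. J. Ballard and C. Jarzynski (2009). Replica exchange with nonequilibrium switches. *Proc. Natl. Acad. Sci. USA* 106.

[4] P. J. Bickel, C. A. J. Klaassen, Y. Ritov and J. A. Wellner (1993). *Efficient and Adaptive Estimation for Semiparametric Models.* Johns Hopkins University Press.

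[5] P. Comon (1994). Independent component analysis, a new concept? *Signal Processing* 36.

[6] P. Cuff (2013). Distributed channel synthesis. *IEEE Trans. Inform. Theory* 59.

[7] M. Gelbrich (1990). On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces. *Math. Nachr.* 147.

[8] C. J. Geyer (1991). Markov chain Monte Carlo maximum likelihood. *Proc. 23rd Symposium on the Interface.*

[9] K. Marton (1986). A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory* 32.

[10] I. Murray and L. T. Elliott (2012). Driving Markov chain Monte Carlo with a dependent random stream. Preprint.

[11] R. M. Neal (2012). How to view an MCMC simulation as a permutation, with applications to parallel simulation and improved importance sampling. Preprint.

[12] F. Otto and C. Villani (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.* 173.

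[13] M. Talagrand (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6.

[14] N. G. Tawn, M. T. Moores, H. Queniat and G. O. Roberts. Annealed leap-point sampler for multimodal target distributions. arXiv:2112.12908.

[15] N. G. Tawn and G. O. Roberts (2019). Accelerating parallel tempering: Quantile tempering algorithm (QuanTA). *Adv. Appl. Probab.* 51. arXiv:1808.10415.

[16] A. D. Wyner (1975). The common information of two dependent random variables. *IEEE Trans. Inform. Theory* 21.

[17] L. Zhang, P. Potaptchik, J. He, Y. Du, A. Doucet, F. Vargas, H.-D. Dau and S. Syed. Accelerated parallel tempering via neural transports. arXiv:2502.10328.

[18] Q. Zhou. Polynomial mixing times of simulated tempering for mixture targets by conductance decomposition. arXiv:2511.00708.
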